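\documentclass[aps,pre,amssymb,amsmath,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\pf{\noindent{\it Proof. }}
\def\eop{\hfill$\Box$\medskip}
\begin{document}

\title{Positive tableau formulas and the range of factorization for monomial averages in Jacobi $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average $\langle T_1^{\lambda_1}\cdots T_M^{\lambda_M}\rangle$ over the $N$ eigenvalues of the Jacobi ensemble is written, for every $\beta>0$ and all exponents $\alpha,\gamma>0$, as a sum of explicit nonnegative products indexed by Young tableaux of shape $\lambda$. No Schur or Jack expansion is required. For $N\ge|\lambda|$ the set of tableaux does not depend on $N$. We also determine when the average factorizes as $\lambda$ grows with $N$. For fixed $\beta$, $\gamma$, $\ell\ge1$, with $\alpha=\frac\beta2(\ell-1)N+O(1)$ and $\lambda_1=o(N^2)$, it is asymptotic to the product of the limiting moments if and only if $\sum_i(i-1)\sqrt{\lambda_i}=o(N)$. The crossover is computed explicitly.
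\end{abstract}
\maketitle

\section{Introduction}

The Jacobi ensemble of random matrix theory is the probability density on $[0,1]^N$
\begin{equation}\label{jpd}
P(T_1,\dots,T_N)\propto\prod_{j<k}|T_j-T_k|^{2\theta}\prod_{j=1}^NT_j^{\alpha-1}(1-T_j)^{\gamma-1},\qquad \theta=\frac\beta2,
\end{equation}
where $\alpha,\beta,\gamma>0$. For $\beta=1,2,4$, $\gamma=1$, $N=\min(N_1,N_2)$ and $\alpha=\theta(|N_1-N_2|+1)$, it describes the transmission eigenvalues of a chaotic cavity whose leads carry $N_1$ and $N_2$ channels. The moments of conductance and shot noise are linear combinations of the monomial averages
\begin{equation}\label{mono}
\langle T^\lambda\rangle=\langle T_1^{\lambda_1}\cdots T_M^{\lambda_M}\rangle,\qquad\lambda_1\ge\dots\ge\lambda_M\ge1,\quad M\le N.
\end{equation}
By multilinearity, so is the average of any permanent ${\rm perm}(\psi_i(T_j))$ with polynomial entries.

Low-order cases of \eqref{mono} were evaluated by Savin, Sommers and Wieczorek \cite{SSW}. Luque and Vivo \cite{LV} treated every $\lambda$, for $\gamma=1$ and $\beta=1,2,4$. They expand the monomial symmetric function $m_\lambda$ in Schur or Jack functions and apply Kadell's integral \cite{Kadell}. The length of the resulting sum does not grow with $N$. However, its coefficients must first be obtained from a change of basis, and they have both signs. As observed in \cite{LV} for $\beta=2$, the terms diverge as $N\to\infty$ although their sum lies in $[0,1]$. Later results for general $\beta$ concern power sums and their products. They include Jack expansions \cite{Den,MR}, contour integrals \cite{GZ} and expansions in $b$-Hurwitz numbers \cite{Ruzza}.

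Luque and Vivo also conjectured that the large $N$ limit of \eqref{mono} is the product of the limits of the one-particle moments (see also \cite{CDLV}). Novaes \cite{Novaes} proved this for every $\beta$ and every \emph{fixed} $\lambda$.

Our purpose is to improve both the exact formula and the factorization theorem.
\begin{enumerate}
\item For all $\alpha,\beta,\gamma>0$ and $N\ge|\lambda|$, Theorem \ref{main} writes \eqref{mono} as a sum of explicit nonnegative products over a set depending only on $\lambda$. If $\alpha/N$ and $\gamma/N$ have finite limits, every term converges. Proposition \ref{all} gives a nonnegative formula that also covers $N<|\lambda|$. When either $M$ or $\lambda_1$ is bounded, the number of arithmetic operations is polynomial in $|\lambda|$, uniformly in $N$.
\item For fixed $\beta,\gamma$, $\alpha=\theta(\ell-1)N+O(1)$ and $\lambda_1=o(N^2)$, Theorem \ref{fact} gives a necessary and sufficient condition for factorization, with no restriction on the number of parts.
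\end{enumerate}

The exact formulas rest on three ingredients. The first is the matrix model of Killip and Nenciu \cite{KN} and of Edelman and Sutton \cite{ES}. The second is the formula by which Hikita proved the Stanley--Stembridge conjecture \cite{Hikita}. Together they give a positive sum whose length grows with $N$. The third is an identity derived from the commuting flows of the Volterra lattice \cite{KvM}, and it removes this growth while keeping positivity. To our knowledge, no formula for general $\lambda$ with both properties was available, even for $\beta=2$.

The paper is organized as follows. Section \ref{sec2} gives the formula valid for all $N$, and Section \ref{sec3} the formula whose length is independent of $N$. Section \ref{sec4} states the factorization theorem, and Section \ref{sec5} concludes. Appendix \ref{AppA} proves the symmetric function identity we need, and Appendix \ref{AppB} contains the asymptotic analysis.

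\section{A positive tableau formula for all $\beta$}\label{sec2}

Put $K=\lambda_1$, $d=|\lambda|$ and $[K]=\{1,\dots,K\}$. Let $\lambda'$ be the conjugate partition and $n_k$ the number of parts equal to $k$. Define
\begin{equation}
C_\lambda=\frac{\prod_{k\ge1}n_k!}{N(N-1)\cdots(N-M+1)\prod_{i=1}^M\binom K{\lambda_i}}.
\end{equation}
The ensemble enters through the numbers $s_0,\dots,s_{2N}$ and the ratios of rising factorials
\begin{equation}
s_{2j}=\theta(N-j),\qquad s_{2j-1}=\alpha+\theta(N-j),\qquad
b_i(a,a')=\frac{(s_i)_a\,(s_{i+1}+\gamma)_{a'}}{(s_i+s_{i+1}+\gamma)_{a+a'}}.
\end{equation}
For $A,B\subseteq[K]$ set $\varphi(A,B)=0$ if $A\cap B\ne\emptyset$, and otherwise
\begin{equation}\label{phi}
\varphi(A,B)=\prod_{j\in B}\ \prod_{k\in[K]\setminus(A\cup B)}\frac{k-j+1}{k-j}.
\end{equation}
Each factor is nonnegative, and it vanishes exactly when $k=j-1$.

A \emph{word} is a sequence $(A_1,A_2,\dots)$ of subsets of $[K]$, extended by empty sets at both ends. We write $a_i=|A_i|$. The \emph{content} of the word is the vector $\sum_i{\bf 1}_{A_i}$. A semistandard tableau of shape $\lambda$ defines a word of content $\lambda'$, in which $A_i$ is the set of columns containing the entry $i$.

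We use two tools.
\begin{itemize}
\item The matrix model \cite{KN,ES}. Let $n=2N-1$, let $\xi_i\sim{\rm Beta}(s_i,s_{i+1}+\gamma)$, $1\le i\le n$, be independent, and put
\[
v_1=\xi_1,\qquad v_i=(1-\xi_{i-1})\xi_i\quad(i\ge2).
\]
Let $\mathbf Y$ be the $N\times N$ bidiagonal matrix with diagonal $\sqrt{v_1},\sqrt{v_3},\dots$ and superdiagonal $\sqrt{v_2},\sqrt{v_4},\dots$. Then the eigenvalues of $\mathbf Y\mathbf Y^{\rm t}$ have the law \eqref{jpd}. The Cauchy--Binet formula gives
\begin{equation}\label{indep}
\prod_j(1+xT_j)=I(x):=\sum_Sx^{|S|}\prod_{i\in S}v_i,
\end{equation}
where $S$ runs over the subsets of $[n]$ with no two consecutive elements.
\item The following identity. It is Hikita's formula \cite{Hikita} for chains of cliques, translated by the correspondence of Stanley \cite{Stanley}. We prove it in this form in Appendix \ref{AppA}.
\end{itemize}

\begin{lemma}\label{expansion}
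For any number $n$ of variables $v_1,\dots,v_n$, define the $T_j$ by \eqref{indep}. Then
\begin{equation}\label{hik}
\sum_{A_1,\dots,A_n\subseteq[K]}\ \prod_{i=1}^n\Big(\varphi(A_{i-1},A_i)\,v_i^{a_i}\prod_{k\in A_i}z_k\Big)
=\sum_{\mu:\,\mu_1\le K}z^{\mu'}m_\mu(T)\prod_i\binom K{\mu_i}.
\end{equation}
\end{lemma}

We extract the coefficient of $z^{\lambda'}$ and average it. Independence gives $\E\prod_iv_i^{a_i}=\prod_ib_i(a_i,a_{i+1})$, while symmetry gives $\langle T^\lambda\rangle=C_\lambda\langle m_\lambda\rangle\prod_i\binom K{\lambda_i}$.

By \eqref{phi}, a word of nonzero weight has the property
\begin{equation}\label{adm}
k\in A_i,\ k>1\quad\Longrightarrow\quad k-1\in A_i,\ \text{ or }\ \big(k-1\in A_{i-1}\text{ and }k\notin A_{i-1}\big).
\end{equation}
This property maps the occurrences of $k$ injectively to weakly earlier occurrences of $k-1$. Hence, if we fill column $k$ with the indices $i$ such that $k\in A_i$, in increasing order, the rows are weakly increasing. Only tableaux contribute, and we have proved the following.

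\begin{proposition}\label{all}
For $\alpha,\beta,\gamma>0$ and $N\ge M$,
\begin{equation}\label{first}
\boxed{\langle T^\lambda\rangle=C_\lambda\sum\ \prod_{i=1}^{2N-1}\varphi(A_{i-1},A_i)\,b_i(a_i,a_{i+1})}
\end{equation}
where the sum is over the semistandard tableaux of shape $\lambda$ with entries at most $2N-1$. All terms are nonnegative.
\end{proposition}

\section{A positive expansion whose length is independent of $N$}\label{sec3}

The sum \eqref{first} grows with $N$ because most of the sets $A_i$ are empty. We now eliminate the empty sets. Throughout this section $n=2N-1$ and $D_j=v_j\,\partial/\partial v_j$.

\subsection{An identity at the end of the chain}

\begin{lemma}\label{ward}
Fix $1\le i\le n$, and let $I(x)$ be the polynomial \eqref{indep} formed with $v_i,\dots,v_n$ only. Let $F(v_i,\dots,v_n)$ be a real polynomial in the coefficients of $I$, homogeneous of degree $e$ in the $v_j$. Let $\E_i$ denote the expectation when $v_i=\xi_i$ and $v_j=(1-\xi_{j-1})\xi_j$ for $j>i$. Then
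\begin{equation}
s_{i-1}\,\E_i[D_iF]=\theta e\,\E_i[F].
\end{equation}
\end{lemma}

For $i=1$ this also follows from the known fact that the spectral weights of the matrix model have mean $1/N$ and are independent of the eigenvalues \cite{KN}. The proof below treats every $i$. It uses the invariance of random matrix measures under integrable flows, an idea familiar from the Toda lattice \cite{Spohn}.\medskip

\pf The three-term recurrence for $I$ gives $I(-1)=\prod_{j\ge i}(1-\xi_j)$. The map $\log\xi\mapsto\log v$ has a unitriangular Jacobian, and $s_{n+1}=0$. So the law of $v$ is proportional to
\[
\prod_jv_j^{s_j}\,d\sigma,\qquad d\sigma=I(-1)^{\gamma-1}\prod_j\frac{dv_j}{v_j},
\]
on the image $\Omega$ of the open unit cube. Consider the flow
\begin{equation}\label{flow}
\frac d{dt}\log v_j=D_{j+1}F-D_{j-1}F,\qquad i\le j\le n,
\end{equation}
where $D_{i-1}F=D_{n+1}F=0$. It is divergence free in the coordinates $\log v_j$. The derivative of a function $H$ along it is
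\[
\{H,F\}=\sum_j\big(D_jH\,D_{j+1}F-D_{j+1}H\,D_jF\big).
\]

We first check the classical fact that $\{I(x),I(y)\}=0$. A pair of sets $(S,S')$ contributes $x^{|S|}y^{|S'|}v^Sv^{S'}$ multiplied by
\[
\#\{j\in S:j+1\in S'\}-\#\{j\in S':j+1\in S\}.
\]
Cut $S\cup S'$ into maximal runs of consecutive integers. An element of $S\cap S'$ is a run by itself, and longer runs alternate between $S$ and $S'$. Odd runs contribute $0$ to the multiplier and even runs contribute $\pm1$. Exchanging $S$ and $S'$ on all even runs keeps the monomial and reverses the sign of the multiplier. The sum is therefore zero.

It follows that \eqref{flow} conserves $I(x)$. On $\Omega$ the right side of \eqref{flow} is bounded, $\xi_j\ge v_j$, and $1-\xi_j\ge I(-1)$. Thus the flow stays in $\Omega$ for all real $t$, and it preserves $\sigma$. The integral $\int\prod_jv_j(t)^{s_j}d\sigma$ is then constant. We differentiate it at $t=0$, which is allowed because the logarithmic derivative of the integrand is bounded:
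\[
0=\E_i\sum_{j=i}^ns_j(D_{j+1}F-D_{j-1}F)=\E_i\Big[\sum_{j=i}^n(s_{j-1}-s_{j+1})D_jF-s_{i-1}D_iF\Big].
\]
Since $s_{j-1}-s_{j+1}=\theta$ for every $j$, Euler's identity finishes the proof.\eop

\subsection{Elimination of the empty sets}

For $B\subseteq[K]$ and a vector $\nu$, define
\[
V_i(B,\nu)=\sum\ \prod_{j=i}^n\varphi(A_j,A_{j+1})\,b_j(a_j,a_{j+1}),
\]
where the sum is over the words $(A_i,\dots,A_n)$ of content $\nu$ with $A_i=B$. Let $F$ be the coefficient of $z^\nu$ in \eqref{hik}, written for the variables $v_i,\dots,v_n$. The right side of \eqref{hik} shows that Lemma \ref{ward} applies to $F$, with $e=|\nu|$. The left side shows that
\[
\E_i[F]=\sum_B\varphi(\emptyset,B)V_i(B,\nu),\qquad \E_i[D_iF]=\sum_B|B|\,\varphi(\emptyset,B)V_i(B,\nu).
\]
For $i=1$ and $\nu=\lambda'$, Lemma \ref{ward} therefore gives
\begin{equation}\label{start}
\langle T^\lambda\rangle=C_\lambda\sum_{B\ne\emptyset}\frac{N|B|}d\,\varphi(\emptyset,B)V_1(B,\lambda').
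\end{equation}
For any $i$ and any content $\nu\ne0$, it gives
\begin{equation}\label{skip}
V_i(\emptyset,\nu)=\sum_{B\ne\emptyset}\Big(\frac{s_{i-1}|B|}{\theta|\nu|}-1\Big)\varphi(\emptyset,B)V_i(B,\nu).
\end{equation}
On the other hand, the definition of $V_i$ gives $V_i(A,{\bf 1}_A)=b_i(|A|,0)$ and, for $i<n$,
\begin{equation}\label{step}
V_i(A,\nu+{\bf 1}_A)=\sum_B\varphi(A,B)\,b_i(|A|,|B|)\,V_{i+1}(B,\nu).
\end{equation}

Start from \eqref{start} and apply \eqref{step} as long as $\nu\neq0$, each time replacing the term $B=\emptyset$ by \eqref{skip}. Every step uses at least one box of $\lambda$. If $d\le N$, the process stops at a position $r\le d\le n$. We obtain a sum over words $(A_1,\dots,A_r)$ of nonempty sets. A word of nonzero weight still satisfies \eqref{adm}, so it comes from a tableau.

Call a semistandard tableau \emph{packed} if its set of entries is $\{1,\dots,r\}$ for some $r$, and write $d_i=a_i+\dots+a_r$. For $N\ge d$ we have
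\[
d_{i+1}\le d-i\le N-i\le s_i/\theta,
\]
so every coefficient taken from \eqref{skip} is nonnegative. This proves our main result.

\begin{theorem}\label{main}
For $\alpha,\beta,\gamma>0$ and $N\ge d=|\lambda|$,
\begin{equation}\label{second}
\boxed{\langle T^\lambda\rangle=C_\lambda\sum\frac{Na_1}d\,\varphi(\emptyset,A_1)\,W_1\cdots W_{r-1}\,b_r(a_r,0)}
\end{equation}
where the sum is over the packed tableaux of shape $\lambda$, $r$ is the largest entry, and
\begin{equation}
W_i=\varphi(A_i,A_{i+1})\,b_i(a_i,a_{i+1})+\Big(\frac{s_ia_{i+1}}{\theta d_{i+1}}-1\Big)\varphi(\emptyset,A_{i+1})\,b_i(a_i,0).
\end{equation}
Both summands of $W_i$ are nonnegative.
\end{theorem}

We record two consequences.
\begin{itemize}
\item Every term of \eqref{second}, including the factor $C_\lambda$, lies in $[0,1]$. If $\lambda,\beta$ are fixed and $\alpha/N$, $\gamma/N$ have finite limits, every term converges. Indeed, $N^MC_\lambda$ and the $b_i$ converge. Also $\varphi(\emptyset,B)=0$ for nonempty $B$ not containing $1$. So $W_i$ converges if $1\notin A_{i+1}$, and $W_i/N$ converges for the remaining $M-1$ indices.
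\item Let $P_\lambda\le\binom{K+M}M$ be the number of partitions contained in $\lambda$. For any $N\ge M$, one can compute $\langle T^\lambda\rangle$ in $O(dK^2P_\lambda^3)$ arithmetic operations. Use \eqref{first} if $N<d$ and \eqref{second} otherwise. In both cases a tableau is a chain of at most $2d$ shapes. Each factor depends only on $i$ and three consecutive shapes, and costs $O(K^2)$ operations. The sum can thus be performed one index at a time.
\end{itemize}

\begin{Example}
The shape $[2,1]$ has four packed tableaux, with rows $11/2$, $12/2$, $12/3$ and $13/2$. For all $\alpha,\beta,\gamma>0$ and $N\ge3$,
\begin{align*}
3(N-1)\langle T_1^2T_2\rangle={}&\Big(\frac{s_1}\theta-1\Big)\big[2b_1(2,0)b_2(1,0)+b_1(1,0)b_2(2,0)\big]\\
&+b_1(1,1)\big[b_2(1,1)+2(N-2)b_2(1,0)\big]b_3(1,0)+\Big(\frac{s_1}\theta-2\Big)b_1(1,0)b_2(1,1)b_3(1,0).
\end{align*}
For $N=3$ and $\alpha=\gamma=1$, the average is $19/140$ at $\beta=2$ and $23/176$ at $\beta=4$. Both values agree with the Jack expansion.
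\end{Example}

\section{Factorization for growing partitions}\label{sec4}

Fix $\beta,\gamma>0$, $\ell\ge1$ and $\alpha_0>0$. We assume that $\alpha=\alpha(N)>0$ satisfies
\begin{equation}\label{regime}
|\alpha-\theta(\ell-1)N|\le\alpha_0,
\end{equation}
as it does for a cavity with $N_1=\ell N_2$. From now on, the positive constants $c,C,\varepsilon$ depend only on $\beta,\gamma,\ell,\alpha_0$. The limiting one-particle moments are
\begin{equation}\label{mu}
L_k=\int x^kd\mu(x),\qquad d\mu(x)=\frac{\ell+1}{2\pi x}\sqrt{\frac{x-x_-}{1-x}}\,dx\ \text{ on }(x_-,1),\qquad x_-=\Big(\frac{\ell-1}{\ell+1}\Big)^2.
\end{equation}
The factorization theorem of \cite{Novaes} says that $R(\lambda)=\langle T^\lambda\rangle/\prod_iL_{\lambda_i}$ tends to $1$ for fixed $\lambda$. To let $\lambda$ vary, we introduce
\begin{equation}
\tau=\frac1N\sum_{i\le M}\sqrt{\lambda_i},\qquad
\Phi=\frac1N\sum_{i\le M}(i-1)\sqrt{\lambda_i},\qquad
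\Delta=\frac1N\sum_{i<j\le M}\Big(\frac{L_{\lambda_i+\lambda_j}}{L_{\lambda_i}L_{\lambda_j}}-1\Big).
\end{equation}
From \eqref{mu} we have $c\le\sqrt k\,L_k\le C$ for $k\ge1$. Since $L_k$ is decreasing and log-convex,
\[
\frac{L_{2b}}{L_b^2}\le\frac{L_{a+b}}{L_aL_b}\le\frac1{L_b}\qquad(a\ge b\ge1).
\]
The left side exceeds $1$ for each $b$ and is of order $\sqrt b$. Hence
\begin{equation}\label{DPhi}
c\,\Phi\le\Delta\le C\,\Phi.
\end{equation}

\begin{theorem}\label{fact}
Assume \eqref{regime}. There are $c,C,\varepsilon>0$ such that the following hold for partitions with at most $N$ parts.
\begin{enumerate}
\item[(i)] If $\tau\le\varepsilon$, then $|\log R(\lambda)+\Delta|\le C\tau(1+\Phi)$.
\item[(ii)] If $\lambda_1\le\varepsilon N^2$, then $\log R(\lambda)\le-c\,\Phi+C\sqrt{\lambda_1}/N$.
\item[(iii)] Along any sequence with $N\to\infty$ and $\lambda_1=o(N^2)$,
\begin{equation}\label{cross}
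\boxed{R(\lambda)=e^{-\Delta}+o(1).}
\end{equation}
In particular, along such a sequence, $R(\lambda)\to1$ if and only if $\sum_i(i-1)\sqrt{\lambda_i}=o(N)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{AppB}.

\begin{Example}
Let $\lambda$ have $M\sim t\sqrt N$ parts equal to a fixed $k$. Then
\[
R(\lambda)\to\exp\Big[-\frac{t^2}2\Big(\frac{L_{2k}}{L_k^2}-1\Big)\Big].
\]
For $k=\ell=1$ the limit is $e^{-t^2/4}$, as Aomoto's product formula \cite{Aomoto} confirms. For the staircase $[M,M-1,\dots,1]$, factorization holds if and only if $M=o(N^{2/5})$. For a bounded number of parts it holds throughout the range $\lambda_1=o(N^2)$.
\end{Example}

\section{Conclusions}\label{sec5}

We have expressed the monomial averages of the Jacobi ensemble, for all positive $\alpha,\beta,\gamma$, as sums of explicit nonnegative terms. For $N\ge|\lambda|$ the number of terms depends only on $\lambda$. This keeps the main advantage of the formula of \cite{LV}, and removes both the change of basis and the cancellations. Under \eqref{regime}, with $\beta,\gamma$ fixed and $\lambda_1=o(N^2)$, we have also found the exact range of factorization. Our asymptotic results do not cover the whole scale $\lambda_1\asymp N^2$, where the average is sensitive to the individual eigenvalues closest to $1$.

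\appendix
\section{Chromatic symmetric functions}\label{AppA}

We prove Lemma \ref{expansion}. As in \cite{Hikita}, the strategy is to verify the modular law. Rational-function expansions related to Hikita's formula also appear in \cite{GMRWW}.

A \emph{natural unit interval graph} $G$ on $[m]$ has the edges $\{i,j\}$ with $i<j\le h(i)$, where $h:[m]\to[m]$ is nondecreasing and $h(i)\ge i$. Let
\[
X_G(x;q)=\sum_{\kappa\ {\rm proper}}q^{\#\{{\rm edges}\ i<j:\ \kappa_i<\kappa_j\}}\prod_jx_{\kappa_j}=\sum_\mu c_\mu(G;q)\,e_\mu(x).
\]
This function is symmetric, and the $c_\mu$ are polynomials in $q$.

Consider three such graphs $G_0,G_1,G_2$ with the following structure. Two adjacent vertices $j,j+1$ have the same neighbours, apart from each other and from a vertex $t$. The vertex $t$ is joined to neither of them in $G_0$, only to the one with the nearer label in $G_1$, and to both in $G_2$. The graphs agree otherwise. A function $f$ obeys the \emph{modular law} if $(1+q)f(G_1)=qf(G_0)+f(G_2)$ for all such triples. Abreu and Nigro \cite[Theorem 1.2 and Corollary 3.2]{AN} proved that such a function, with values in a $\mathbb Q(q)$-algebra, satisfies
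\begin{equation}\label{AN}
f(G)=\sum_\mu\frac{c_\mu(G;q)}{\prod_i[\mu_i]_q!}\,f(\mathcal K_{\mu_1}\sqcup\mathcal K_{\mu_2}\sqcup\cdots),
\end{equation}
where $\mathcal K_k$ is the complete graph.

Take indeterminates $u_1,\dots,u_K$ and put
\[
g_{ab}=\frac{q(u_a-u_b)}{qu_a-u_b},\qquad w_b=z_b\prod_{a\ne b}g_{ab}^{-1},\qquad
f(G)=\sum_{\kappa:[m]\to[K]}\ \prod_jw_{\kappa_j}\prod_{{\rm edges}\ i<j}g_{\kappa_i\kappa_j}.
\]
This function is multiplicative over disjoint unions. Let $a,b,c$ be the colours of $t,j,j+1$. The summand of $qf(G_0)-(1+q)f(G_1)+f(G_2)$ is a factor symmetric in $b,c$ multiplied by one of
\begin{align*}
g_{bc}\big[q-(1+q)g_{ab}+g_{ab}g_{ac}\big]&=\frac{q^2(q-1)u_a(u_b-u_c)}{(qu_a-u_b)(qu_a-u_c)}&&(t<j),\\
g_{bc}\big[q-(1+q)g_{ca}+g_{ba}g_{ca}\big]&=\frac{q^2(q-1)u_a(u_b-u_c)}{(qu_b-u_a)(qu_c-u_a)}&&(t>j+1).
\end{align*}
Both are antisymmetric in $b,c$, so the sum vanishes and \eqref{AN} applies.

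Since $g_{aa}=0$, only proper colourings contribute to $f(G)$. The earlier neighbours of a vertex form a clique, so their colours are distinct. After cancellation,
\begin{equation}\label{proper}
f(G)=\sum_{\kappa\ {\rm proper}}\ \prod_j\Big(z_{\kappa_j}\prod_ag_{a\kappa_j}^{-1}\Big),
\end{equation}
where $a$ runs over the colours used neither by $j$ nor by its earlier neighbours. In this form we may set $u_a=q^a$ and let $q\to1$. Then $g_{ab}^{-1}\to(a-b+1)/(a-b)$. Denote the limit of $f$ by $f_1$.

For $\mathcal K_k$ only the colouring $\kappa_j=j$ survives, so $f_1(\mathcal K_k)=k!\binom Kk z_1\cdots z_k$, which is understood as $0$ for $k>K$. Thus \eqref{AN} becomes
\begin{equation}\label{f1}
f_1(G)=\sum_{\mu_1\le K}c_\mu(G;1)\,z^{\mu'}\prod_i\binom K{\mu_i}.
\end{equation}

Now let $G$ consist of successive cliques of sizes $a_1,\dots,a_n\ge0$, each completely joined to the next. In \eqref{proper}, fix the set $A_i$ of colours of each clique and sum over its orderings. We use
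\[
\sum_{\sigma\in\mathfrak S_k}\prod_{i<j}\frac{y_{\sigma(j)}-y_{\sigma(i)}+1}{y_{\sigma(j)}-y_{\sigma(i)}}=k!,
\]
which holds because only the top-degree part of the numerator survives antisymmetrization. It shows that $f_1(G)/\prod a_i!$ is the coefficient of $\prod v_i^{a_i}$ on the left of \eqref{hik}.

In a proper colouring of $G$, each colour meets a set of pairwise nonconsecutive cliques, once each. So $X_G(x;1)/\prod a_i!$ is the coefficient of $\prod v_i^{a_i}$ in
\[
\prod_kI(x_k)=\prod_{j,k}(1+x_kT_j)=\sum_\mu m_\mu(T)\,e_\mu(x).
\]
Hence $c_\mu(G;1)/\prod a_i!$ is the coefficient of $\prod v_i^{a_i}$ in $m_\mu(T)$. Inserting this in \eqref{f1} proves \eqref{hik}.\eop

\section{Asymptotic analysis for $N\to\infty$ and all $\beta$}\label{AppB}

We assume \eqref{regime}. Write $p_k=\sum_jT_j^k$, $X_k=p_k-NL_k$ and $\|X\|_q=\langle|X|^q\rangle^{1/q}$.

\subsection{Concentration of power sums}

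The first lemma adapts the loop equation method of Bourgade, Mody and Pain \cite{BMP} to the edge $x=1$.

\begin{lemma}\label{conc}
For $1\le k\le2N^2$ and $q\ge1$, we have $\|X_k\|_q\le C\sqrt q$.
\end{lemma}

\pf It suffices to treat even integers $q$. Put $G(z)=\sum_j(z-T_j)^{-1}$ and
\[
g(z)=\int\frac{d\mu(x)}{z-x}=\frac1{2z}\Big[(\ell+1)\sqrt{\frac{z-x_-}{z-1}}-(\ell-1)\Big].
\]
Then $z(z-1)g^2+(\ell-1)(z-1)g=\ell$.

Let $\Gamma$ be the boundary of the square with vertices $\pm(1+1/k)$ and $\pm{\rm i}(1+1/k)$. Fix $z\in\Gamma$ and put $\delta=|z-1|$. We have $1/\sqrt2\le|z|\le2$ and $1/(\sqrt2k)\le\delta\le3$, and $|z-x|\ge c\delta$ for $x\in[0,1]$. Moreover, the numbers $(z-x)^{-1}$ with $x\in[0,1]$ lie in a sector of opening $3\pi/4$. Define
\[
D=G-Ng,\qquad Q=G+Ng+\frac{(\ell-1)N}z,\qquad H=\sum_j\frac1{|z-T_j|}.
\]
The function $Q$ is the Stieltjes transform of a positive measure on $[0,1]$. By the sector property and $k\le2N^2$,
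\begin{equation}\label{Q}
|Q|\ge cH,\qquad |Q|\ge\frac{cN\mu([1-\delta,1])}\delta\ge\frac{cN}{\sqrt\delta}\ge\frac c\delta.
\end{equation}

Let
\[
h(x)=\frac{x(1-x)}{z-x}=\frac{z(1-z)}{z-x}+x+z-1.
\]
This function is smooth on $[0,1]$ and vanishes at both ends. It satisfies $|h|\le C$ and $|h'(x)|\le C/|z-x|$. We make the change of variables $T_j\mapsto T_j+th(T_j)$, separately for the real and imaginary parts of $h$, and differentiate at $t=0$. For any smooth function $\Xi$ on $[0,1]^N$ this gives
\begin{equation}\label{loop}
\Big\langle\Lambda\,\Xi+\sum_jh(T_j)\,\partial_j\Xi\Big\rangle=0,
\end{equation}
where
\begin{align*}
\Lambda&=\theta\big[N^2-z(z-1)G^2\big]+\sum_j\Big[(1-\theta)h'(T_j)+\frac{(\alpha-1)(1-T_j)-(\gamma-1)T_j}{z-T_j}\Big]\\
&=-\theta z(z-1)DQ+O(H).
\end{align*}
The second line uses \eqref{regime} and the quadratic equation for $g$.

Choose $\Xi=\bar D|D|^{q-2}/Q$. Then
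\[
|\partial_j\Xi|\le\Big(\frac{q|D|^{q-2}}{|Q|}+\frac{|D|^{q-1}}{|Q|^2}\Big)\frac1{|z-T_j|^2},\qquad\sum_j\frac1{|z-T_j|^2}\le\frac{CH}\delta.
\]
Together with \eqref{Q} and \eqref{loop}, this yields
\[
\delta\langle|D|^q\rangle\le C\langle|D|^{q-1}\rangle+\frac{Cq}\delta\langle|D|^{q-2}\rangle.
\]
By H\"older's inequality, $y=\delta\|D\|_q$ satisfies $y^2\le Cy+Cq$. Therefore $\|D\|_q\le Ck\sqrt q$. Finally,
\[
X_k=\frac1{2\pi{\rm i}}\oint_\Gamma z^kD\,dz,\qquad\oint_\Gamma|z|^k|dz|\le\frac Ck,
\]
because $|z|^k\le Ce^{-ckt}$ at distance $t$ from the nearest vertex.\eop

We use two standard consequences. First, $\Pb(|X_k|>t)\le2e^{-ct^2}$. Second, if $U$ is a nonnegative linear combination of the $|X_k|$, $k\le2N^2$, whose coefficients have sum $\sigma$, then
\begin{equation}\label{subg}
\langle U\rangle\le C\sigma,\qquad\|e^U\|_q\le\exp(C\sigma+Cq\sigma^2).
\end{equation}

\subsection{A birthday estimate}

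The next proof is the conditioning argument of the Lov\'asz local lemma.

\begin{lemma}\label{birth}
Let $J_1,\dots,J_M$ be independent random elements of a finite set, with $\Pb(J_i=a)\le\eta_i$ for all $a$. If $\eta=\sum\eta_i\le1/8$, then
\[
\log\Pb(J_1,\dots,J_M\text{ are distinct})=-(1+O(\eta))\sum_{i<j}\Pb(J_i=J_j),
\]
with an absolute implied constant.
\end{lemma}

\pf Let $E_S$ be the event that the $J_l$, $l\in S$, are distinct. Let $\rho_S(a)$ be the probability, given $E_S$, that none of them equals $a$. We claim that $\rho_S(a)\ge1-2\eta$, and argue by induction on $|S|$. For $l\in S$,
\[
\frac{\Pb(E_S)}{\Pb(E_{S\setminus l})}=\sum_a\Pb(J_l=a)\rho_{S\setminus l}(a)\ge\frac12.
\]
So $\Pb(J_l=a\mid E_S)\le2\eta_l$, and summing over $l$ proves the claim.

For $j<i$ and $S=[i-1]\setminus\{j\}$ it follows that
\[
\Pb(J_i=J_j\mid E_{[i-1]})=\frac{\sum_a\Pb(J_i=a)\Pb(J_j=a)\rho_S(a)}{\sum_a\Pb(J_j=a)\rho_S(a)}=(1+O(\eta))\Pb(J_i=J_j).
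\]
Given $E_{[i-1]}$, these events are disjoint. Also $\sum_{j<i}\Pb(J_i=J_j)\le\eta$. It remains to sum $\log\Pb(E_{[i]}\mid E_{[i-1]})$ over $i$.\eop

\subsection{Proof of Theorem \ref{fact}}

We have $R(\lambda)=\langle Z_\lambda\rangle$, where
\[
Z_\lambda=\frac1{N!}\sum_{\sigma\in\mathfrak S_N}\prod_{i=1}^M\frac{T_{\sigma(i)}^{\lambda_i}}{L_{\lambda_i}}.
\]

{\bf Part (i).} Given the eigenvalues, choose independent indices $J_i$ with $\Pb(J_i=a)=T_a^{\lambda_i}/p_{\lambda_i}$. Then
\begin{equation}\label{Z}
Z_\lambda=\frac{N^M(N-M)!}{N!}\ \prod_i\frac{p_{\lambda_i}}{NL_{\lambda_i}}\ \Pb(J_1,\dots,J_M\text{ are distinct}).
\end{equation}
Since $M/N\le\tau$ and $\binom M2/N\le\Phi$, the first factor is $\exp[\binom M2/N+O(\tau\Phi)]$. For $i<j$ put
\[
\pi_{ij}=\Pb(J_i=J_j)=\frac{p_{\lambda_i+\lambda_j}}{p_{\lambda_i}p_{\lambda_j}},\qquad
\bar\pi_{ij}=\frac{L_{\lambda_i+\lambda_j}}{NL_{\lambda_i}L_{\lambda_j}}\le\frac{C\sqrt{\lambda_j}}N.
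\]
The sum $\Pi=\sum_{i<j}\bar\pi_{ij}$ equals $\Delta+\binom M2/N$ and is at most $C\Phi$. Define
\[
\epsilon_i=\frac{|X_{\lambda_i}|}{NL_{\lambda_i}},\qquad
\epsilon_{ij}=\epsilon_i+\epsilon_j+\frac{|X_{\lambda_i+\lambda_j}|}{NL_{\lambda_i+\lambda_j}},\qquad
U=\sum_i\epsilon_i+\sum_{i<j}\bar\pi_{ij}\epsilon_{ij}.
\]
The bounds \eqref{subg} apply to $U$ with $\sigma\le C\tau+C\tau^2\le C\tau$.

Call $i$ \emph{good} if $\epsilon_i\le1/2$. Lemma \ref{birth} applies to the good indices, with $\eta_i=1/p_{\lambda_i}$ and $\eta\le C\tau$. For a pair of good indices, $\pi_{ij}\ge\bar\pi_{ij}(1-\epsilon_{ij})$. For any other pair, $1-2\epsilon_{ij}\le0$. So the sum of $\pi_{ij}$ over good pairs is at least $\Pi-2U$. Dropping the other indices can only increase the probability in \eqref{Z}. Thus $Z_\lambda\le\exp(-\Delta+C\tau\Phi+3U)$ for every configuration, and
\begin{equation}\label{upper}
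\log\|Z_\lambda\|_q\le-\Delta+C\tau\Phi+C\tau+Cq\tau^2\qquad(q\ge1,\ \tau\le\varepsilon).
\end{equation}

If $U\le1/2$, all indices are good. Then $\pi_{ij}\le\bar\pi_{ij}(1+C\epsilon_{ij})$, and the middle factor of \eqref{Z} is at least $e^{-2U}$. Lemma \ref{birth} gives $Z_\lambda\ge\exp(-\Delta-C\tau\Phi-CU)$. Taking $C\ge2$, we get for every configuration
\[
Z_\lambda\ge e^{-\Delta-C\tau\Phi}(1-CU).
\]
We average this bound, and combine it with \eqref{upper} for $q=1$. This proves (i).\medskip

{\bf Part (ii).} The coordinates of a uniformly permuted vector are negatively associated \cite{JP}: increasing functions of disjoint sets of coordinates have nonpositive covariance. Hence, for every configuration and every splitting of the parts of $\lambda$ into partitions $\nu$ and $\tilde\nu$,
\begin{equation}\label{NA}
Z_\lambda\le Z_\nu Z_{\tilde\nu}.
\end{equation}

Let $\nu$ have $m\le N$ parts, all in $[4^r,4^{r+1})$. Put $w=N/2^r$ and $q=\sqrt w$. We claim that, if $w$ exceeds a constant $w_0$,
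\begin{equation}\label{class}
\log\|Z_\nu\|_q\le-\frac{cm^2}w+\frac Cw.
\end{equation}
We choose a small constant $\kappa$, then a large constant $B\ge1$, and finally $w_0$.

\emph{Case $m\le\kappa w$.} For $\nu$ we have $\tau\le2m/w\le2\kappa$ and $\Phi\ge m(m-1)/(2w)$. If $\kappa$ is small, \eqref{upper} and \eqref{DPhi} give
\[
\log\|Z_\nu\|_{2q}\le-\frac{cm(m-1)}w+\frac{Cm}w+\frac{Cm^2}{w^{3/2}}.
\]
For large $w$ this implies \eqref{class}, even with $2q$ in place of $q$.

\emph{Case $m>Bw$.} Here $r\ge1$, so $k=4^r$ is even. Let $j=\lceil(bN/m)^2\rceil$, where the constant $b\ge1$ is chosen so that $NL_j\le m/(4e)$. For large $w_0$ we have $j\le2N^2$. By Lemma \ref{conc}, the event $\mathcal B=\{p_j>m/(2e)\}$ has probability at most $2e^{-cm^2}$.

Outside $\mathcal B$, at most $m/2$ eigenvalues exceed $e^{-1/j}$. Then, for every permutation $\sigma$,
\[
\prod_{i\le m}T_{\sigma(i)}^{\nu_i}\le e^{-mk/(4j)}\prod_{i\le m}T_{\sigma(i)}^{k/2},\qquad\frac{mk}{4j}\ge\frac{cm^3}{w^2}.
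\]
On $\mathcal B$ the same bound holds without the exponential factor. Using \eqref{NA} and $L_{\nu_i}\ge cw/N$, we obtain
\[
Z_\nu\le\Big(\frac{Cp_{k/2}}w\Big)^m\big(e^{-cm^3/w^2}+{\bf 1}_{\mathcal B}\big).
\]
Lemma \ref{conc} gives $\|p_{k/2}\|_{2qm}\le C(w+\sqrt{qm})\le Cm$. Also $(Cm/w)^m\le e^{Cm^2/w}$. By the Cauchy--Schwarz inequality,
\[
\|Z_\nu\|_q\le3\exp\Big[\big(C-c\min(B,\sqrt w)\big)\frac{m^2}w\Big],
\]
with $c,C$ independent of $B$. Taking $B$ and $w_0$ large gives \eqref{class}.

\emph{Case $\kappa w<m\le Bw$.} By \eqref{NA}, split $\nu$ into one block of $\lfloor\kappa w\rfloor$ parts and single parts. The first case applies to the block. The single parts contribute at most $\exp\sum_i\epsilon_i$, and \eqref{subg} applies with $\sigma\le CB$. The Cauchy--Schwarz inequality gives
\[
\log\|Z_\nu\|_q\le-c\kappa^2w+CB^2\sqrt w.
\]
Since $m^2/w\le B^2w$, this proves \eqref{class} for large $w_0$.

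Now let $\lambda$ have $m_r$ parts in $[4^r,4^{r+1})$, and put $w_r=N/2^r$. For nonempty classes, $w_r\ge N/\sqrt{\lambda_1}\ge\varepsilon^{-1/2}$. If $\varepsilon$ is small, these $w_r$ exceed $w_0$ and satisfy $\sum w_r^{-1/2}\le1$. Then \eqref{NA}, H\"older's inequality and \eqref{class} yield
\[
\log R(\lambda)\le-c\sum_r\frac{m_r^2}{w_r}+\frac{C\sqrt{\lambda_1}}N.
\]
This proves (ii), because
\[
\Phi\le2\sum_{r\le r'}\frac{m_rm_{r'}}{w_r}=2\sum_{r\le r'}2^{-(r'-r)/2}\frac{m_r}{\sqrt{w_r}}\frac{m_{r'}}{\sqrt{w_{r'}}}\le C\sum_r\frac{m_r^2}{w_r}.
\]

{\bf Part (iii).} Passing to subsequences, we may suppose that $\Phi\to\infty$ or that $\Phi$ is bounded. In the first case, $R(\lambda)$ and $e^{-\Delta}$ both tend to $0$, by (ii) and \eqref{DPhi}. In the second case we use
\[
\tau\le\frac{k\sqrt{\lambda_1}}N+\frac\Phi k,
\]
valid for every integer $k\ge1$. It shows that $\tau\to0$, and (i) gives \eqref{cross}. The last assertion follows from \eqref{cross} and \eqref{DPhi}.\eop

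\end{document}
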